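# On the limits of monotonicity for hydraulic equilibria in meshed district heating networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tree-structured district heating network, a consumer who leaves their valve untouched loses flow when others open theirs. This paper shows how badly that property can fail in meshed networks with one pump and quadratic pipes and valves. Suppose that paired supply and return pipes may differ in resistance by a factor $\kappa>1$, however close to one. We construct networks in which a few valves, carrying an arbitrarily small flow, divide the remaining flow among groups of untouched consumers by any prescribed continuous rule, to any accuracy. When groups of valves move in unison, the differential pressure of one untouched consumer can approximate any continuous function with values between zero and the pump pressure. When valves cannot close completely, the largest flow available to one consumer is NP-hard to approximate within any constant factor. The constructions use pipes of very different sizes. We also prove that a violation measured through hydraulic power is at most of order $(\kappa-1)^2$, whatever the size of the network, and that this order is sharp as $\kappa\to1$.

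## I. INTRODUCTION

The consumers of a district heating network compete for the flow of a common pump. Agner and Rantzer [2] showed that simple controllers distribute heat optimally if this competition has two properties: opening valves raises the total flow, and it lowers the flow of every consumer whose valve stays fixed. Hällström, Agner and Pates [1] proved both for trees with monotone components and a single pipe at the pump. They proposed meshed networks as the next case.

Several results suggest that meshes should behave well. Calvert and Keady [3] showed that networks with a common power law are free of Braess's paradox, which corresponds to the first property. Comparison principles for a single layer of pipes hold on arbitrary graphs [4]. Pfetsch et al. [5] showed that supply and return flows coincide in a mesh when paired pipes are identical. Paired pipes carry water at different temperatures, however, so in practice they are only nearly identical.

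We show that the second property does not tolerate this difference. On a tree, when one valve opens, all other consumers lose, and together they lose less than the opening consumer gains. In a mesh with arbitrarily small mismatch, one such valve can redistribute almost the entire flow among groups of other consumers in any continuous way (Theorem 1). We obtain a corresponding result for the pressure at a single consumer (Theorem 2) and a hardness result (Theorem 3). Finally, we prove a weaker form of the property that holds on all meshes, with an error of optimal order (Theorem 4). All results concern one pump and quadratic components.

The closest constructions come from analog computing. Scellier and Mishra [6] proved universal approximation for resistor networks with diodes and amplifiers. We borrow their geometric scaling of successive stages and their use of complementary signals. Universality is obtained from negative differential conductance in [7], and the functions of source voltages that monotone elements can approximate are studied in [8]. Our setting has neither amplifiers nor negative conductances, its two layers are almost identical, and the output in Theorem 1 must carry nearly all of the flow. The main new ingredient is a grid that turns the mismatch itself into a flow amplifier.

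Section II gives the model and the building blocks. Section III states and proves the main results. Section IV presents the example that establishes sharpness, and Section V concludes.

## II. MATHEMATICAL MODELING OF MESHED NETWORKS

We use the two-layer model of [1] with its standard component laws, but allow cycles.

### A. Graph representation

A network is a connected graph with a pump at vertex $0$ and consumers at some of the other vertices. Parallel edges are allowed. Each vertex $i$ has a supply node and a return node, with pressures $p_i^s$ and $p_i^r$. We call $(p_i^s,p_i^r)$ the *pair* of $i$ and write $p_i=p_i^s-p_i^r$. An edge consists of one pipe in each layer. A consumer $l$ is a valve carrying a flow $q_l$ from its supply node to its return node.

### B. Hydraulic components

The pump imposes $(p_0^s,p_0^r)=(1,0)$. Each pipe or valve $e$ obeys $\Delta p_e=k_eq_e|q_e|$ with $k_e>0$, or equivalently

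$$q_e=c_e\,\psi(\Delta p_e),\qquad \psi(x)=\operatorname{sgn}(x)\sqrt{|x|}. \tag{1}$$

We call $c_e=k_e^{-1/2}$ the conductance. Valve $l$ has conductance $c_lu_l$, where $u_l\in[u_{\min},1]$ is its position. The constant $u_{\min}\in(0,1)$ is arbitrary but fixed throughout. A *fixed* consumer keeps $u_l=1$.

An edge is *mirrored* if its supply and return coefficients satisfy $k^s=k^r$. A network has *mismatch at most* $\kappa$ if $1/\kappa\le k^s/k^r\le\kappa$ on every edge. It is a *$\kappa$-network* if, in addition, all consumer flows are positive at all valve positions under consideration. Our examples are $\kappa$-networks, so none relies on reverse flow through a consumer.

### C. Network properties

A *circuit* is a graph whose branches obey (1). The nodes, pipes and valves of a network form a circuit. Conservation of flow away from the pump says that the pressures minimize the strictly convex, coercive function

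$$\mathcal H(p)=\sum_e c_e|\Delta p_e|^{3/2};$$

compare [9]. The equilibrium is therefore unique and continuous in $u$. Truncation shows that all pressures lie in $[0,1]$, so $|q_e|\le c_e$. Summation by parts gives the total flow as

$$Q=\sum_lq_l=\sum_ek_e|q_e|^3=\min\mathcal H. \tag{2}$$

Scaling all conductances by a common factor scales the flows and preserves the pressures.

We need two standard facts. The first is a form of the no-gain property [10].

**Lemma 1.** *Let $p,p'$ be two assignments of pressures to a circuit that agree on a possibly empty node set $Z$. Let $\eta$ be the sum, over nodes outside $Z$, of the absolute differences between their net outflows. Then the two flows in any branch $e$ differ by at most $\eta$. If $p,p'$ take values in $[0,1]$, the two pressure drops differ by at most $2\eta/c_e$.*

*Proof.* Put $d=p-p'$. The flows agree on branches $(i,j)$ with $d_i=d_j$, so suppose $d_i>d_j$ and let $W=\{v:d_v\ge d_i\}$. Every branch leaving $W$, including $(i,j)$, carries more flow out of $W$ under $p$ than under $p'$. The total excess is the change in net outflow of $W$, and also the change in net inflow of its complement. One of these sets avoids $Z$, so the excess is at most $\eta$. The last claim follows from (1) and $|q_e|,|q_e'|\le c_e$. ∎

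When further pipes are attached to a network, their *load* is the sum of the absolute flows they exchange with its nodes away from the pump. By Lemma 1, a load $\eta$ changes each pressure by at most $2\eta\sum_e1/c_e$, where the sum is over the original branches.

**Lemma 2.** *Multiply the conductances in a branch set $B$ by $t$, and suppose that no path in $B$ joins the two pump nodes. As $t\to\infty$, the pressures converge, uniformly in $u$, to those of the circuit with $B$ contracted.*

*Proof.* Take $t_i\to\infty$ and $u^{(i)}\to u$, and let $p$ be a limit point of the equilibria. Compare their values of $\mathcal H$ with that of the contracted equilibrium $p^*(u)$. The comparison shows that $p$ has no pressure drop on $B$, and that its energy on the other branches is at most that of $p^*(u)$. Hence $p=p^*(u)$. Compactness and continuity of $p^*$ give uniformity. ∎

During the constructions we allow *lossless* valves. The two nodes of such a valve are identified, and its flow is defined by conservation at the supply node. By Lemma 2, lossless valves can afterwards be replaced by large ordinary valves, with arbitrarily small changes in all pressures and flows.

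### D. Cascades

Fix $\kappa>1$ and put $\lambda=\kappa/(1+\kappa)>1/2$. A *cascade* adds vertices one at a time. The *ideal pair* of a new vertex is computed with all earlier pressures held fixed and all later vertices absent. There are three kinds of steps.

**(J) Junction.** Join the new vertex to $d$ earlier vertices by mirrored edges of conductances $c_1,\dots,c_d$. In either layer, earlier pressures $x_1,\dots,x_d$ produce the solution $y=M_c(x)$ of $\sum_ic_i\psi(x_i-y)=0$. The map $M_c$ is nondecreasing, and $M_c(\alpha x+\beta\mathbf 1)=\alpha M_c(x)+\beta$ for all real $\alpha,\beta$. For $d=2$ it is the average with weights proportional to $c_1^2,c_2^2$.

**(S) Skew junction.** Join the new vertex to vertices with pairs $(f,g)$ and $(f',g')$, using $(k^s,k^r)=(1,\kappa)$ and $(\kappa,1)$ respectively. The new pair is

$$\big(\lambda f+(1-\lambda)f',\ (1-\lambda)g+\lambda g'\big).$$

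**(V) Valve.** Take a vertex whose pair satisfies $f>g$ at all valve positions. Join a new consumer to it by a mirrored edge of conductance $1$. If the valve has conductance $w$, the new pair is

$$\big(\mu f+(1-\mu)g,\ (1-\mu)f+\mu g\big),\qquad \mu=\mu(w)=\frac{1+w^2}{1+2w^2}. \tag{3}$$

The function $\mu$ is strictly decreasing, and a lossless valve has $\mu=1/2$.

All three rules are monotone and commute with adding a constant. They are therefore nonexpansive in the maximum norm.

**Lemma 3.** *Consider a cascade of $T$ steps starting from the pump. Let $\Gamma$ be the sum and $\gamma$ the minimum of its pipe conductances. Multiply all conductances of step $i$ by $\tau^i$, where $0<\tau\le1$. Every pressure in the resulting network is within $2T\Gamma\tau/\gamma$ of its ideal value, and for small $\tau$ it is a $\kappa$-network.*

*Proof.* Later steps place a load of at most $\Gamma\tau^{i+1}$ on vertex $i$. Apply Lemma 1 to the branches of step $i$, holding the earlier nodes at their actual pressures. The actual pair of $i$ is then within $2\Gamma\tau/\gamma$ of the rule applied to the actual earlier pairs. These errors add at worst, by nonexpansiveness. For a valve step attached to $v$,

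$$q_i\ge\tau^i\big(\psi(p_v^s-p_i^s)-\Gamma\tau\big). \tag{4}$$

The ideal value of $p_v^s-p_i^s$ is $(1-\mu)(f-g)$, which has a positive minimum by compactness. ∎

We next describe what cascades can produce. Fix a compact parameter set $X$ and finitely many starting vertices, including the pump, with pairs in $C(X,[0,1])^2$. Fix also a family of permitted valves that includes the lossless valve. Let $\mathcal A$ be the uniform closure of the set of ideal pairs obtainable from these.

The next lemma shows that any mismatch decouples the two layers. The idea of accumulating a small bias in conductances is familiar from the instability of the Liouville property [11].

**Lemma 4.** *We have $\mathcal A=\mathcal S\times\mathcal S$, where $\mathcal S\subset C(X,[0,1])$ is closed, convex and closed under every $M_c$. It contains the starting pressures and the constants in $[0,1]$. If $f\ge g$ belong to $\mathcal S$, so do both entries of (3) for every permitted valve.*

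*Proof.* Cascades can be concatenated, the rules are nonexpansive, and the condition $f>g$ is open. Hence $\mathcal A$ is closed under all three steps.

Take $(f,g),(f',g')\in\mathcal A$. For integers $N\ge0$ and $i$, let $b_{N,i}$ and $b'_{N,i}$ be the probabilities of at least $i$ successes in $N$ independent trials with success probabilities $\lambda$ and $1-\lambda$. Define

$$P_{N,i}=\big(b_{N,i}f+(1-b_{N,i})f',\ b'_{N,i}g+(1-b'_{N,i})g'\big).$$

Each $P_{0,i}$ is one of the given pairs, and (S) applied to $P_{N-1,i-1}$ and $P_{N-1,i}$ gives $P_{N,i}$. By the law of large numbers, $P_{2i,i}\to(f,g')$. Thus $\mathcal A$ is a product $\mathcal S^s\times\mathcal S^r$. Both factors are closed, and by (J) they are convex and closed under $M_c$. The pump gives $1\in\mathcal S^s$ and $0\in\mathcal S^r$.

Let $g\in\mathcal S^r$ satisfy $g<1$. Starting from $f_0=1$, lossless valves give $f_{N+1}=(f_N+g)/2\in\mathcal S^s$, so $g\in\mathcal S^s$. A general $g\in\mathcal S^r$ is the limit of $(1-\xi)g$ as $\xi\downarrow0$. Hence $\mathcal S^r\subset\mathcal S^s$, and the reverse inclusion is symmetric. For the last claim, apply (V) to $((1-\xi)f+\xi,(1-\xi)g)$ and let $\xi\downarrow0$. ∎

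**Lemma 5.** *Suppose that $x_1,\dots,x_n$ separate the points of $X$ and that $x_i,1-x_i\in\mathcal S$ for all $i$. Then the functions $G$ such that $\frac12\pm hG\in\mathcal S$ for all sufficiently small $h>0$ are dense in $C(X)$.*

*Proof.* By convexity, these functions form a vector space containing the constants and the $x_i$. Put $\phi(t)=M_{(1,1,1)}(t,1,0)$. The space is closed under composition with $\phi$, because

$$\tfrac12\pm h\phi(G)=M_{(1,1,1)}\big(\tfrac12\pm hG,\ \tfrac12\pm h,\ \tfrac12\big).$$

The function $\phi$ is Lipschitz on $\mathbb R$ and takes the values $\frac15,\frac45,1$ at $0,1,2$. It is therefore not a polynomial. By [12], for any continuous nonpolynomial $\phi$, the functions $\phi(a\cdot x+b)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^n$. ∎

### E. Illustrative example

Attach a valve of conductance $u$ to the pump by (V). Its ideal pair is $(1-x,x)$, where $x=1-\mu(u)$ increases with $u$. Apply (S) to the pump and this consumer, and attach a lossless valve to the result. That valve has pressure $\frac12+(\lambda-\frac12)x$. Applying (S) to it and the pump gives the differential pressure

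$$\tfrac12+\tfrac12(2\lambda-1)^2x.$$

A fixed consumer attached here gains a little flow when the first valve opens. The next section shows how far this effect can be magnified and shaped.

## III. MAIN RESULTS

Our first theorem says that the division of the flow among groups of fixed consumers can approximate any continuous function of a few valve positions. Throughout, $U=[u_{\min},1]^n$.

**Theorem 1.** *Let $\kappa>1$, $\epsilon>0$ and $m,n\ge1$. Let $\sigma_0,\dots,\sigma_m$ be continuous nonnegative functions on $U$ with sum $1$. There is a constant $K$ such that, for each $\eta\in(0,1]$, some $\kappa$-network with at most $K\eta^{-m}$ vertices has the following property. Its consumers are $n$ actuated consumers $1,\dots,n$ and groups $C_0,\dots,C_m$ of fixed consumers, and for all $u\in U$,*

$$\sum_{i=1}^nq_i(u)\le\eta,\qquad \Big|\sum_{l\in C_j}q_l(u)-\sigma_j(u)\Big|\le\epsilon\quad(0\le j\le m).$$

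*Remark 1.* For example, opening one valve that never carries more than 1% of the flow can raise the share of a group of fixed consumers from below 1% to above 99%. For $m=1$, the dependence of the size on $\eta$ is optimal whenever $\sigma_1$ varies by more than $2\epsilon$. Indeed, regarding the actuated flows as external, Lemma 1 shows that no other flow varies by more than $4\eta$. At least a constant times $1/\eta$ consumers are therefore needed.

*Proof.* We build a small controller and use it to drive flows along the lines of a large grid. The flow drawn from the controller grows with the boundary of the grid, while the flow it redirects grows with the volume.

After a small perturbation of $\sigma$ and a reduction of $\epsilon$, we may assume $\sigma_j\ge\sigma_{\min}>0$. At the cost of changing $K$, we may assume $\eta\le\epsilon/2$. Choose $\theta,\delta\in(0,1)$ with

$$\Big(\frac{1+\theta}{1-\theta}\Big)^2\le\kappa,\qquad \frac{14m\delta}{\theta}<\min\{\sigma_{\min},\epsilon/2\}. \tag{5}$$

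Put $\beta=\theta/(m+1)$ and $I_j=\sigma_j-1/(m+1)$ for $1\le j\le m$.

*Step 1: The controller.* Attach the actuated consumers to the pump by (V), with $w=u_i$. Their pairs are $(\mu(u_i),1-\mu(u_i))$. Use them as starting vertices, and permit only lossless valves from now on. Every $f\in\mathcal S$ can be approximated by the pressure at a lossless valve, by applying (V) to a pair close to $((1-\xi)f+\xi,(1-\xi)f)$.

Lemmas 5 and 3 thus give $h\in(0,1]$ and a $\kappa$-network with lossless valves at vertices $A_j,B_j$, whose pressures satisfy

$$\big|\pi_{A_j}-\tfrac12-hI_j|I_j|\big|<h\delta^2,\qquad \big|\pi_{B_j}-\tfrac12+hI_j|I_j|\big|<h\delta^2 \tag{6}$$

on $U$. By Lemma 1 and compactness, (6) and the positivity of all consumer flows persist under loads up to some $\eta_0>0$. Under such loads the consumers receive at most $\Gamma_0+\eta_0$ in total, where $\Gamma_0$ is the total conductance of the supply pipes at the pump.

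Nothing so far depends on $\eta$. Scale all conductances by $\eta/(2\Gamma_0+2\eta_0)$. The controller now tolerates a load $\eta_1\eta$, with $\eta_1>0$ independent of $\eta$, and its consumers receive at most $\eta/2$.

*Step 2: The grid.* Let $L$ be a multiple of $m+1$, let $\Lambda=\{1,\dots,L\}^m$, and put $\omega=1/(\beta L^m)$. Give $x\in\mathbb Z^m$ the color

$$\operatorname{col}(x)=(x_1+\dots+x_m)\bmod(m+1)\in\{0,\dots,m\}.$$

At each $x\in\Lambda$, place a lossless valve belonging to $C_{\operatorname{col}(x)}$. Join $x$ to the pump by a mirrored edge of conductance $\sqrt2\beta\omega$.

Consider each lattice edge $e=(x,x+\mathbf e_j)$ with at least one end in $\Lambda$. Set $\theta_e=\theta$ if $\operatorname{col}(x)<j$, and $\theta_e=0$ otherwise. Give it the supply conductance $(1+\theta_e)\hat c_e$ and the return conductance $(1-\theta_e)\hat c_e$, where $\hat c_e$ is defined as follows.

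- An inner edge has $\hat c_e=t\omega$, with $t$ chosen below.
- A boundary edge has $\hat c_e=\omega/\sqrt h$. Its outside end is replaced by $A_j$ if $x_j=0$, and by $B_j$ if $x_j=L$.

By (5), the mismatch is at most $\kappa$. The $2mL^{m-1}$ boundary edges place a load of at most $4m/(\beta L\sqrt h)$ on the controller, regardless of $t$. Choose the least admissible $L$ for which this is at most $\eta_1\eta$. Then $L=O(1/\eta)$, which gives the stated size.

*Step 3: Flows along the grid.* Both ends of each lattice edge are lossless valves. Its two pipes thus see the same pressure drop, and their flows in direction $\mathbf e_j$ have the form $(1\pm\theta_e)\omega J_e$.

First contract all inner edges, so that $\Lambda$ is one node with pressure $\pi=\frac12+hz$. On the edges from $A_j$ and to $B_j$, the values of $J_e$ are

$$a_j=\psi\big((\pi_{A_j}-\pi)/h\big),\qquad b_j=\psi\big((\pi-\pi_{B_j})/h\big).$$

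Conservation at the contracted node reads

$$\frac2L\sum_{j=1}^m(a_j-b_j)+\beta\big(\sqrt{1-2hz}-\sqrt{1+2hz}\big)=0. \tag{7}$$

If $z\ge\delta^2$, then (6) gives $a_j<I_j<b_j$, and the left side of (7) is negative. If $z\le-\delta^2$, it is positive. Hence $|z|<\delta^2$. Since $|\psi(y)-\psi(y')|\le\sqrt{2|y-y'|}$, both $a_j$ and $b_j$ lie within $2\delta$ of $I_j$. Each supply pipe from the pump to the grid carries $\omega\beta\sqrt{1-2hz}$, which is within $\omega\delta$ of $\omega\beta$.

Return to the uncontracted grid. For $e=(x,x+\mathbf e_j)$ define

$$J_e^0=a_j+(b_j-a_j)x_j/L.$$

By (7), these flows, together with the pump flows just computed, are conserved at every vertex of $\Lambda$. Moreover, $J_e^0$ depends only on $j$ and $x_j$. For every $t$, its values on the inner edges are therefore produced by pressures of the form $\sum_j\varphi_j(x_j)$.

By Lemma 2, the actual flows on the boundary and pump edges converge to their contracted values as $t\to\infty$. Lemma 1, applied to the inner edges with $Z=\emptyset$, then gives $J_e\to J_e^0$ uniformly on $U$. Fix $t$ so large that $|J_e-I_j|\le3\delta$ on all edges in direction $j$, and that each supply pipe from the pump to the grid carries within $2\omega\delta$ of $\omega\beta$.

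*Step 4: Flows through the valves.* By the definition of the colors,

$$\theta_{(x-\mathbf e_j,x)}-\theta_{(x,x+\mathbf e_j)}=\theta\big(\mathbf 1[\operatorname{col}(x)=j]-\mathbf 1[\operatorname{col}(x)=0]\big).$$

Conservation at the supply node of $x$ therefore gives $q_x/\omega$, up to an error of at most $2\delta+2m\cdot2\cdot3\delta\le14m\delta$, as

$$\begin{cases}\beta+\theta I_j=\theta\sigma_j,&\operatorname{col}(x)=j\ge1,\\[2pt] \beta-\theta\sum_jI_j=\theta\sigma_0,&\operatorname{col}(x)=0.\end{cases}$$

By (5), every $q_x$ is positive. Each color occurs $L^m/(m+1)=1/(\theta\omega)$ times, so the total flow of color $j$ is within $\epsilon/2$ of $\sigma_j$.

Add the lossless valves of the controller to $C_0$, which changes its flow by at most $\eta/2\le\epsilon/4$. Finally, replace all lossless valves by sufficiently large fixed valves. ∎

The large experiment in [1] opens whole groups of valves while other valves stay fixed. In that scenario even the response of a single consumer is unrestricted, over the entire range of the pump.

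**Theorem 2.** *Let $\kappa>1$ and $\epsilon>0$, and let $F:U\to[0,1]$ be continuous. There is a $\kappa$-network whose consumers are one fixed consumer $o$ and groups $C_1,\dots,C_n$, with all valves in $C_j$ sharing the position $u_j$, such that*

$$|p_o(u)-F(u)|\le\epsilon\qquad\text{for all }u\in U.$$

*Remark 2.* In [1] the consumers are leaves and the pump has degree one. Both can be arranged in Theorems 1 and 2 by attaching the valves and the pump through mirrored edges of large conductance and using Lemma 2.

*Proof.* Apply Lemma 4 with $X=U$, permitting lossless valves and valves of conductance $u_j$. Let $\mathcal M$ be the set of $\chi\in C(U,[0,1])$ such that

$$\chi f+(1-\chi)g\in\mathcal S\quad\text{and}\quad(1-\chi)f+\chi g\in\mathcal S$$

whenever $f\ge g$ belong to $\mathcal S$. This set is closed and is preserved by $\chi\mapsto1-\chi$. It contains the constants in $[0,1]$ and the functions $\mu(u_j)$, which separate points. It is also closed under products, since

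$$\chi\chi'f+(1-\chi\chi')g=\chi\,[\chi'f+(1-\chi')g]+(1-\chi)g,$$

$$(1-\chi\chi')f+\chi\chi'g=(1-\chi)f+\chi\,[(1-\chi')f+\chi'g],$$

and both brackets lie between $g$ and $f$.

By Jewett's theorem [13], a closed subset of $C(U,[0,1])$ that contains the constants, separates points, and is closed under products and $\chi\mapsto1-\chi$ is the whole space. Thus $F\in\mathcal M$, and taking $f=1$, $g=0$ gives $F\in\mathcal S$.

Choose a cascade with a pair close to $((1-\xi)F+\xi,0)$, where $\xi>0$ is small. Attach $o$ by (V) with a small constant $w$, so that $\mu$ is close to $1$. Apply Lemma 3, and replace the lossless valves by large valves assigned to $C_1$. ∎

On a tree, [1] shows how to give one consumer the largest possible flow: open its valve and throttle all others. With any mismatch in a mesh, this task becomes intractable.

**Theorem 3.** *Fix rational $\kappa>1$, $\rho>1$ and $u_{\min}\in(0,1)$. Given a $\kappa$-network with rational coefficients $k_e$ in binary and a consumer $o$, it is NP-hard to approximate $\max_uq_o(u)$ within a factor $\rho$. Here all valves range independently over $[u_{\min},1]$.*

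*Proof.* There are constants $0<\alpha<\alpha'<1$ for which it is NP-hard to distinguish multigraphs whose largest cut contains at most a fraction $\alpha$ of the edges from those where it contains at least a fraction $\alpha'$ [14]. Put $\delta=(\alpha'-\alpha)/3$.

We first fix two cascades, independent of the instance, that use only lossless valves.

For the first, start from the pump and the pairs $(\mu(u_i),1-\mu(u_i))$, $i=1,2$. Lemma 5 gives a function $G$ and $h\in(0,1/4]$ with $(\frac12+hG,\frac12-hG)\in\mathcal A$ and

$$\Big|G(u_1,u_2)-\frac{|\mu(u_1)-\mu(u_2)|}{\mu(u_{\min})-\mu(1)}\Big|\le\delta. \tag{8}$$

For the second, start from the pump and the pair $(\frac12+hy,\frac12-hy)$, with parameter $y\in[-\delta,1+\delta]$. Lemma 5 gives a function $\Theta\ge2$ and $h'>0$ with $(\frac12+h'\Theta,\frac12-h'\Theta)\in\mathcal A$ and

$$\Theta(y)\le4\ \text{ for }y\le\alpha+\delta,\qquad \Theta(y)\ge17\rho^2\ \text{ for }y\ge\alpha'-\delta.$$

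Choose the second cascade to approximate its target within $h'/8$. Then choose the first with an error below $h'/8$ and below a quarter of the least gap $f-g$ in the valve steps of the second. By continuity, both can have rational coefficients.

Now take a multigraph $H$. For each vertex $i$, attach a valve of conductance $u_i$ to the pump by (V). For each edge, attach a copy of the first cascade to the two corresponding consumers. Form the running average of the outputs by junctions with coefficients $k=1$ and $k=r$, for $r=1,2,\dots$. Feed the final average to the second cascade, and attach $o$ to its output by (V) with $w=u_o$.

Let $y(u)$ be the average of $G(u_i,u_j)$ over the edges of $H$. A sum of absolute differences is convex, so it attains its maximum over a box at a corner. By (8), $\max_u y(u)$ is therefore within $\delta$ of the largest cut fraction of $H$. By nonexpansiveness, the ideal value of $p_o$ is within $h'/2$ of

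$$\frac{2h'\,\Theta(y(u))}{1+2u_o^2}. \tag{9}$$

Replace each lossless valve $l$ by one of conductance $cu_l$. This changes its rule (3) by at most $1/(4c^2u_{\min}^2)$, whatever its position. Then apply Lemma 3. The quantities $T$, $\Gamma$ and $1/\gamma$ are polynomial in the size of $H$, while $h'$ and all gaps $f-g$ have positive lower bounds independent of $H$. Polynomially bounded integers $c$ and $1/\tau$ therefore make all flows positive, by (4), and bring $p_o$ within $h'$ of (9). All coefficients have polynomial bit length.

Finally, $q_o=\tau^Tu_o\sqrt{p_o}$. If the largest cut fraction is at most $\alpha$, then $p_o\le9h'$ at every $u$. If it is at least $\alpha'$, some $u$ with $u_o=1$ gives $p_o\ge(34\rho^2/3-1)h'>9\rho^2h'$. The optimal flows in the two cases differ by a factor greater than $\rho$. ∎

Our construction for Theorem 1 gives large gains in flow at low differential pressure. That for Theorem 2 gives large gains in pressure at low flow. The last theorem shows that, as $\kappa\to1$, the two cannot be combined. It is stated in terms of the hydraulic power $p_lq_l\ge0$ of a consumer; the power of the pump is $Q$.

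**Theorem 4.** *Consider any network with mismatch at most $\kappa\ge1$, and its equilibria at two positions $\overline u\ge\underline u$. Then $\overline Q\ge\underline Q$, and*

$$\sum_{l:\ \overline u_l=\underline u_l}\Big(\sqrt{\overline p_l\overline q_l}-\sqrt{\underline p_l\underline q_l}\Big)_+^2\le\frac92(\kappa-1)^2\,\overline Q. \tag{10}$$

*Conversely, there is $c_0>0$, depending only on $u_{\min}$, such that for every $\kappa>1$ close enough to $1$, some four-consumer $\kappa$-network makes the left side at least $c_0(\kappa-1)^2\overline Q$.*

*Remark 3.* For $\kappa=1$ this gives the non-strict forms of both valve properties in [1] on every graph, so Theorems 1–3 do depend on the mismatch. That case and the inequality $\overline Q\ge\underline Q$ use standard arguments [3]–[5].

*Proof.* The inequality $\overline Q\ge\underline Q$ follows from (2).

Suppose first that all edges are mirrored. The reflection $(p^s,p^r)\mapsto(1-p^r,1-p^s)$ preserves $\mathcal H$, so uniqueness gives $p_i^s=(1+p_i)/2$. With $c_i=0$ at vertices without a valve, conservation at $i\ne0$ becomes

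$$\sum_jc_{ij}\psi\big((p_j-p_i)/2\big)=c_iu_i\psi(p_i).$$

If $\{i:p_i<0\}$ were nonempty, summing over it would give a positive left side and a nonpositive right side. Hence $p\ge0$. Next subtract the equations for $\underline u$ from those for $\overline u$. If $\{i:\overline p_i>\underline p_i\}$ were nonempty, summing over it would give a negative left side and a nonnegative right side. Thus $\overline p\le\underline p$, and the left side of (10) vanishes.

In general, replace both coefficients of each edge by their mean, and mark the resulting mirrored network by tildes. On every branch,

$$|\tilde k_e-k_e|\le\tfrac12(\kappa-1)\sqrt{k_e\tilde k_e}.$$

Fix a position $u$ and put $D=\sum_e\tilde k_e(q_e-\tilde q_e)^2(|q_e|+|\tilde q_e|)$. The difference of the flows is conserved away from the pump, and the difference of the pressures vanishes at the pump. Therefore $\sum_e(q_e-\tilde q_e)(\Delta p_e-\Delta\tilde p_e)=0$. Using this identity, Cauchy–Schwarz and (2),

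$$\begin{aligned}\tfrac12D&\le\sum_e\tilde k_e(q_e-\tilde q_e)(q_e|q_e|-\tilde q_e|\tilde q_e|)\\&=\sum_e(\tilde k_e-k_e)\,q_e|q_e|\,(q_e-\tilde q_e)\le\tfrac12(\kappa-1)\sqrt{QD}.\end{aligned}$$

Thus $D\le(\kappa-1)^2Q$. Cauchy–Schwarz applied to $\int\frac32\sqrt t\,dt$ gives

$$\big(|x|^{3/2}-|y|^{3/2}\big)^2\le\tfrac98(x-y)^2(|x|+|y|).$$

The valves are the same in both networks, so the vectors $(\sqrt{p_lq_l})_l$ and $(\sqrt{\tilde p_l\tilde q_l})_l$ are at Euclidean distance at most $(\kappa-1)\sqrt{9Q/8}$. Apply this at $\underline u$ and at $\overline u$. The mirrored case and the triangle inequality give (10). The converse is proved in Section IV. ∎

## IV. A FOUR-CONSUMER EXAMPLE

This section completes the proof of Theorem 4. It also shows that, in a network with only four consumers, a fixed consumer can gain more than 20% at arbitrarily small mismatch.

Put $\nu=(\kappa-1)/(\kappa+1)$ and assume $\nu\le1/2$. Define

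$$v(u)=\frac1{2+(1+u)^{-2}},\qquad v_0=v(u_{\min})<\tfrac12,\qquad d=\tfrac\nu2\big(v(1)-v_0\big).$$

We begin with a tree with three consumers.

- Consumer $1$ has conductance $u$ and is joined to the pump with $(k^s,k^r)=(1-\nu,1+\nu)$.
- Consumer $A$ is lossless and is joined to vertex $1$ with $k^s=k^r=1/2$.
- Consumer $B$ is lossless and is joined to the pump with $(k^s,k^r)=(1-2\nu v_0,1+2\nu v_0)$.

The mismatch is at most $\kappa$. The squared flow in the first edge is $v(u)$, so the pressures at $A$ and $B$ are $\frac12+\nu v(u)$ and $\frac12+\nu v_0$. Write their difference as $2dz_0$. Then $z_0$ rises from $0$ to $1$ as $u$ rises from $u_{\min}$ to $1$.

For $\zeta\in(0,1]$, add a fixed consumer $o$ of conductance $\zeta\sqrt d$. Join it to $A$ and $B$ by mirrored edges of conductance $\zeta\sqrt d$, and to the pump by a mirrored edge of conductance $4\zeta d$. In the completed network, write the pressures at $A$ and $B$ as $\pi\pm dz$ and the pair of $o$ as $(\pi+dx,\pi-dy)$. Conservation at the two nodes of $o$ gives

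$$\begin{cases}4\sqrt{1-p_o^s}=\psi(x-z)+\psi(x+z)+\psi(x+y),\\[2pt] 4\sqrt{p_o^r}=\psi(y-z)+\psi(y+z)+\psi(x+y).\end{cases} \tag{11}$$

The right sides form the gradient of a strictly convex, superlinear function of $(x,y)$. Thus $(x,y)$ is determined continuously by $z$ and the left sides, which lie in $[0,4]$. By homogeneity, $|x|+|y|\le C(1+|z|)$. Here and below, $C$ denotes constants independent of $\nu$, $\zeta$ and $u$.

The load on the tree is consequently at most $C\zeta d\sqrt{1+|z|}$. Lemma 1 gives a bound of the same form for the change in its pressures, so

$$|z-z_0|\le C\zeta\sqrt{1+|z|}.$$

Hence $x,y,z$ are bounded. As $(\nu,\zeta)\to(0,0)$, we have $z\to z_0$ and $p_o^s,p_o^r\to1/2$, uniformly in $u$. In the limit, (11) has the solution $x=y>0$ given by

$$2\sqrt2=\psi(x-z_0)+\psi(x+z_0)+\sqrt{2x}.$$

For $z_0=0$ we get $\sqrt x=2/(1+\sqrt2)$, and for $z_0=1$ we get $x=1$. Since $q_o=\zeta d\sqrt{x+y}$, opening valve $1$ multiplies the flow of $o$ by a factor tending to $(1+\sqrt2)/2>1.2$.

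Fix $\zeta$ sufficiently small. For all small $\nu$, every consumer flow is then positive, $Q\le C$, and

$$\sqrt{p_oq_o}=\sqrt\zeta\,d\,(x+y)^{3/4}$$

increases by at least a constant times $d$. This remains true when the valves at $A$ and $B$ are replaced by large fixed valves. Since $d$ is a constant multiple of $\nu$, the converse in Theorem 4 follows. ∎

## V. CONCLUSION

For single-pump networks with quadratic components, the competition property of [1] extends in non-strict form to all meshes whose paired pipes are identical. Under any positive tolerance on this symmetry, the flow shares of groups of fixed consumers can approximate arbitrary continuous functions of the valve positions. Maximizing one consumer's flow, with valves that cannot close completely, also becomes NP-hard to approximate. Total flow remains monotone, and competition survives in the sense of (10), with an error of sharp order $(\kappa-1)^2$.

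### A. Future Work

The networks in Theorems 1–3 have widely varying conductances and need not be planar. It is open what remains of these results for planar networks or for a bounded range of pipe sizes. It is also open whether the size $O(\eta^{-m})$ in Theorem 1 can be reduced to $O(1/\eta)$ for $m\ge2$.
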